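\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A short proof of the CLT for linear spectral statistics of $S^{-1}T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a $p\times p$ sample covariance matrix formed from $n$ observations,
with $p/n\to y\in(0,1)$. Let $T$ be a non-random, non-negative definite and
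possibly singular matrix, with bounded norm and a limiting spectral
distribution. As a step towards general Fisher matrices, Zheng, Bai and Yao
(2013) obtained a central limit theorem for analytic linear spectral statistics
of $S^{-1}T$. We give a short proof of that theorem. The entries are independent
and standardized, have the second and fourth moments of a real or complex
Gaussian variable, and satisfy a Lindeberg condition; $T$ is real when the data
are real. The proof starts from a multiple of the identity matrix, exchanges it
for the observations one at a time, and follows a determinant along the way. One
Taylor expansion then gives the centring, the mean and the Gaussian fluctuation
together. From random matrix theory we use only the Mar\v cenko--Pastur theorem
and the Bai--Yin bounds on extreme eigenvalues.
\end{abstract}

\section{Introduction}

A linear spectral statistic (LSS) of a $p\times p$ random matrix is the average
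$p^{-1}\sum_j f(\lambda_j)$ of a test function over its eigenvalues. Many test
statistics in multivariate analysis have this form, and a central limit theorem
(CLT) is needed to calibrate them in high dimension. For sample covariance
matrices, \citet{J82} treated traces of powers, and \citet{BS04} treated analytic
test functions and general populations, with explicit limiting parameters.
\citet{LP09} and \citet{Sh11} relaxed the smoothness and fourth-moment conditions
for white populations, and \citet{NY16} did so for general ones.

Two-sample problems lead to Fisher matrices. \citet{Z12} proved a CLT for these
when the two population covariance matrices agree. To remove that restriction,
\citet{ZBY14} rely on a CLT for $S^{-1}T$, where $S$ is a standard sample
covariance matrix and $T$ is non-random and non-negative definite. That CLT is
the main result of \citet{ZBY13}. Since $T$ may be singular, it cannot be read
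off from the theorem of \citet{BS04} for $T^{-1}S$.

The proof in \citet{ZBY13} follows the scheme of \citet{BS04}, which also
underlies recent extensions such as \citet{YZ26}. The Stieltjes transform is
centred at its expectation and written as a Doob martingale. The covariance is
found by removing a second observation from products of conditional expectations
of resolvents. Tightness on a contour needs a separate argument, and the mean
needs a third one, a second-order analysis of an approximate fixed-point
equation.

In this paper we replace that scheme by a computation along the path
\begin{equation}\label{path}
 A_k(z)=\frac1n\sum_{i\le k}\bx_i\bx_i^*+\Big(1-\frac kn\Big)b_n(z)I-\frac Tz,
 \qquad 0\le k\le n,
\end{equation}
where the $\bx_i$ are the observations and $b_n(z)$ is a non-random scalar. The
matrix $A_0$ is non-random and gives the centring, while the zeros of $\det A_n$
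are the non-zero eigenvalues of $S^{-1}T$. We expand
$\log(\det A_k/\det A_{k-1})$ to second order and sum over $k$. The linear terms
form a martingale and the quadratic terms give the mean. Both limiting parameters
come from one scalar, which follows the equation $\dot q=q^2$ along the path. No
expected resolvent, second removal or tightness criterion appears, and singular
$T$ needs no special treatment in this computation.

The ingredients have precedents. Adding rank-one terms in turn, and solving the
limiting differential equation by characteristics, goes back to \citet{MP67};
the path \eqref{path} is a discrete characteristic. In continuous time,
characteristics were used for local laws and CLTs by \citet{HL16} and
\citet{SW19}, and for products of two resolvents by \citet{CES22}. Rank-one
updates with a moving shift are the basis of the barrier method
\citep{BSS12,SV13,CT18}. Expanding a log-determinant into martingale differences
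and their squares is familiar from Girko's method of perpendiculars; see
\citet{NV14}. LSS of the partial sums in \eqref{path} were studied by
\citet{DD21}. The contour integral, the use of the martingale CLT and the form of
the limiting kernel are as in \citet{BS04} and \citet{ZBY13}. To our knowledge,
the derivation of the whole CLT from the determinants of \eqref{path} is new.

Section~\ref{sec:main} states the results. Section~\ref{sec:lsd} deals with the
limiting spectral distribution, and Section~\ref{sec:clt} proves the CLT.

\section{Main results}\label{sec:main}

Let $\bx_k=(x_{k1},\dots,x_{kp})^{\mathsf T}$ for $1\le k\le n$, and let
$S=n^{-1}\sum_k\bx_k\bx_k^*$. Let $T$ be a non-random $p\times p$ non-negative
definite Hermitian matrix, with empirical spectral distribution (ESD) $H_n$. If
$S$ is singular, $S^{-1}$ denotes its Moore--Penrose inverse. The assumptions are
numbered as in \citet{ZBY13}.

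\begin{description}
\item[Assumption 1] The $x_{kj}$ are independent, with $\E x_{kj}=0$ and
$\E|x_{kj}|^2=1$, and the condition
\begin{equation}\label{lind}
 \frac1{np}\sum_{k,j}\E\big[|x_{kj}|^\nu\one_{\{|x_{kj}|\ge\eta\sqrt n\}}\big]\to0
 \quad\text{for every }\eta>0
\end{equation}
holds with $\nu=2$. Either all entries are real and $\kappa=2$, or they are
complex with $\E x_{kj}^2=0$ and $\kappa=1$.
\item[Assumption 1$^*$] Assumption 1 holds, \eqref{lind} holds with $\nu=4$, and
$\E|x_{kj}|^4=1+\kappa$.
\item[Assumption 1$^{**}$] Assumption 1 holds, \eqref{lind} holds with $\nu=4$,
and the fourth moments are uniformly bounded.
\item[Assumption 2] $H_n$ converges weakly to a probability measure $H$.
\item[Assumption 2$^*$] Assumption 2 holds, $\|T\|$ is bounded, and $T$ is real
if the entries are real.
\item[Assumption 3] $y_n=p/n\to y\in(0,1)$ as $n\to\infty$.
\end{description}

The first theorem identifies the limiting spectral distribution (LSD), which
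defines the centring in the CLT.

\begin{thm}[\citealp{ZBY13}]\label{thm1}
Under Assumptions 1, 2 and 3, the ESD $F_n$ of $S^{-1}T$ converges almost surely
to a distribution $F^{y,H}$ that depends only on $(y,H)$. For $\Im z>0$, its
Stieltjes transform $s=s(z)$ is the only solution of
\begin{equation}\label{eqs}
 zs=-1+\int\frac{t\,dH(t)}{t-z-yz^2s}
\end{equation}
with $\Im(z+yz^2s)>0$.
\end{thm}

Put $c_\pm=(1\pm\sqrt y)^2$ and
\begin{equation}\label{defs}
\begin{gathered}
 b(z)=1+yzs(z),\qquad \omega(z)=zb(z),\\
 a(z_1,z_2)=y\int\frac{\omega(z_1)\omega(z_2)\,dH(t)}
 {(t-\omega(z_1))(t-\omega(z_2))}.
\end{gathered}
\end{equation}
We write $s_n^0,b_n,\omega_n,a_n$ for the functions $s,b,\omega,a$ built from
$(y_n,H_n)$. The centred LSS is
\[
 X_n(f)=p\int f\,d\big(F_n-F^{y_n,H_n}\big).
\]

\begin{thm}[\citealp{ZBY13}]\label{thm2}
Suppose that Assumptions 1$^*$, 2$^*$ and 3 hold, and that $f_1,\dots,f_\ell$ are
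analytic on an open set containing
\[
 \cI=\big[\liminf\lambda_{\min}(T)/c_+,\ \limsup\lambda_{\max}(T)/c_-\big].
\]
Then $(X_n(f_1),\dots,X_n(f_\ell))$ converges in distribution to a Gaussian
vector $(X_{f_1},\dots,X_{f_\ell})$ with
\begin{align}
 \E X_{f_j}&=-\frac{\kappa-1}{2\pi i}\oint\frac{f_j(z)}{z^2}\,
 \frac{y\int t\,\omega(z)^3(t-\omega(z))^{-3}\,dH(t)}{(1-a(z,z))^2}\,dz,
 \label{mean}\\
 \Cov(X_{f_i},X_{f_j})&=-\frac{\kappa}{4\pi^2}\oint\!\!\oint
 \frac{f_i(z_1)f_j(z_2)\,\omega'(z_1)\omega'(z_2)}
 {(\omega(z_1)-\omega(z_2))^2}\,dz_1dz_2.\label{cov}
\end{align}
Each contour is simple, is positively oriented and surrounds the support of
$F^{y,H}$, and the test functions are analytic on and inside it. The two contours
in \eqref{cov} are disjoint.
\end{thm}

For complex-valued test functions, $\Cov$ is the bilinear covariance. We show at
the end of Section~\ref{sec:lsd} that \eqref{mean} and \eqref{cov} can be
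written, with the principal logarithm, as
\begin{equation}\label{logform}
\begin{aligned}
 \E X_{f_j}&=-\frac{\kappa-1}{4\pi i}\oint f_j'(z)\log(1-a(z,z))\,dz,\\
 \Cov(X_{f_i},X_{f_j})&=\frac{\kappa}{4\pi^2}\oint\!\!\oint
 f_i'(z_1)f_j'(z_2)\log(1-a(z_1,z_2))\,dz_1dz_2.
\end{aligned}
\end{equation}

The same proof handles other fourth moments. Let
$\beta_{kj}=\E|x_{kj}|^4-1-\kappa$, and let $d_j(z)$ be the $j$th diagonal entry
of $\omega_n(z)(\omega_n(z)I-T)^{-1}$.

\begin{prop}\label{prop}
In Theorem~\ref{thm2}, replace Assumption 1$^*$ by Assumption 1$^{**}$, and
suppose that
\[
 \frac1{n^2}\sum_{k,j}\beta_{kj}d_j(z_1)d_j(z_2)\to g(z_1,z_2)
 \quad\text{for all non-real }z_1,z_2.
\]
Then the conclusion holds with the terms
\[
 \frac1{4\pi i}\oint f_j'(z)g(z,z)\,dz\quad\text{and}\quad
 -\frac1{4\pi^2}\oint\!\!\oint f_i'(z_1)f_j'(z_2)g(z_1,z_2)\,dz_1dz_2
\]
added to the mean and the covariance, the contours now surrounding $\cI$. If $T$
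is diagonal and $\beta_{kj}\to\beta$ uniformly, the limit exists and $g=\beta a$.
\end{prop}

\subsection{Relation between Theorem \ref{thm2} and the statement in
\protect\citet{ZBY13}}

Formulas \eqref{mean} and \eqref{cov} are the displayed formulas of that paper,
written in terms of $\omega$. Its condition $H\ne\delta_0$ is not needed. Three
points in the printed statement call for a correction.

First, it assigns $\kappa=1$ to real and $\kappa=2$ to complex data. Its moment
condition and its proof require the opposite convention, which is the one used
here and in \citet{ZBY14}.

Second, it identifies the factor of $f_j(z)$ under the integral in \eqref{mean}
with $\frac12\frac d{dz}\log(1-a(z,z))$. This side identity lacks a minus sign.
Formula \eqref{mean} is unaffected.

Third, it leaves implicit that $T$ is real when the data are real. The statement
is false without this; compare \citet{NY16}. Indeed, let $f(x)=x$ and
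$h_i=\int t^i\,dH$. Expansion at infinity in \eqref{eqs} and \eqref{logform}
gives $\int x\,dF^{y,H}=h_1/(1-y)$ and the variance
$\kappa\{yh_2(1-y)^{-3}+y^2h_1^2(1-y)^{-4}\}$. Take $p$ even and $T=I+iW$, where
$W$ is real and antisymmetric with $W^2=-I$. For real data, $X_n(f)$ is then the
same random variable as for $T=I$. Yet $h_1=1$ in both cases, while $h_2$ changes
from $1$ to $2$.

\section{Proof of Theorem \ref{thm1}}\label{sec:lsd}

We use the Mar\v cenko--Pastur theorem in the following form
(\citealp{MP67,S95}; see \citealp[Theorem 4.1]{BS10}, for entries that are not
identically distributed). Let Assumptions 1 and 3 hold, and let $\Sigma\ge0$ be
non-random with ESD tending to a probability measure $G$. Then the ESD of
$S\Sigma$ converges almost surely to a distribution that depends only on $(y,G)$,
and its Stieltjes transform satisfies
\begin{equation}\label{MP}
 m(\zeta)=\int\frac{dG(t)}{t(1-y-y\zeta m(\zeta))-\zeta}.
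\end{equation}
For $\Sigma=I$ the limit has a density and is carried by $[c_-,c_+]$.

If $s$ is the Stieltjes transform of any distribution $F$ on $[0,\infty)$, then
$b(z)=1-y+y\int x(x-z)^{-1}dF(x)$. Hence
\begin{equation}\label{signs}
 \Im b(z)\ge0,\qquad \Im\omega(z)\ge(1-y)\Im z\qquad(\Im z>0).
\end{equation}

\emph{Existence.} As in \citet{ZBY13}, we regularize $S$ and $T$. Form $\hat S$
by moving each eigenvalue of $S$ to the nearest point of $[c_-,c_+]$. Almost
surely $S-\hat S$ and $S^{-1}-\hat S^{-1}$ have rank $o(p)$, so by interlacing we
may replace $S$ by $\hat S$ in all the limits considered.

For $\ep>0$, the ESDs of $\hat S^{-1}(T+\ep I)$ are tight, and the inverse of
this matrix has the eigenvalues of $\hat S(T+\ep I)^{-1}$. These ESDs therefore
converge almost surely to a distribution $F_\ep$. The substitution $\zeta=1/z$,
$\zeta m(\zeta)=-1-zs(z)$ turns \eqref{MP} into \eqref{eqs} for $F_\ep$, with
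$t+\ep$ in place of $t$ in the integrand. By Weyl's inequality, the ordered
eigenvalues of $\hat S^{-1/2}(T+\ep I)\hat S^{-1/2}$ are Lipschitz in $\ep\ge0$
with constant $1/c_-$. So $F_\ep$ has a weak limit $F^{y,H}$ as $\ep\downarrow0$,
and this is the almost sure limit of $F_n$. By \eqref{signs}, the equation passes
to the limit.

\emph{Uniqueness.} Equation \eqref{eqs} is equivalent to each of
\begin{equation}\label{fix}
 1-b=y\int\frac{\omega\,dH(t)}{\omega-t},\qquad\qquad
 \frac1z-\frac1\omega=y\int\frac{dH(t)}{t-\omega}.
\end{equation}
Take two solutions $(z_i,\omega_i)$ with $\Im z_i\,\Im\omega_i>0$. Put
$b_i=\omega_i/z_i$, and define $a$ from $\omega_1,\omega_2$ as in \eqref{defs}.
Subtracting the two equations gives
\begin{equation}\label{key}
 (1-a)(\omega_1-\omega_2)=b_1b_2(z_1-z_2).
\end{equation}
For a solution and its conjugate, this reads
$y\int|\omega/(t-\omega)|^2dH=1-|b|^2\Im z/\Im\omega<1$. By Cauchy--Schwarz,
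$|a|<1$ for any two solutions. Hence $z_1=z_2$ forces $\omega_1=\omega_2$. \qed

\medskip
The same computation supplies the deterministic facts needed for the CLT.

\begin{lem}\label{det}
Let $\cD$ be the complement in $\mathbb C$ of the support of $F^{y,H}$.
\begin{enumerate}
\item[(i)] If $H$ is carried by $[t_-,t_+]$, then $F^{y,H}$ is carried by
$[t_-/c_+,t_+/c_-]$.
\item[(ii)] $|b-1|\le\sqrt y$ on $\cD$.
\item[(iii)] The kernel $a$ extends analytically to $\cD^2$, where $|a|\le1$ and
$a\ne1$.
\item[(iv)] Under Assumptions 2$^*$ and 3, $a_n\to a$ at non-real arguments.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $T$ with spectrum in $[t_-,t_+]$ and consider $\hat S^{-1}T$. For
(ii), \eqref{fix} and Cauchy--Schwarz give $|1-b|^2\le y\,a(z,\bar z)\le y$ at
non-real $z$, and continuity covers the rest of $\cD$. For (iii), the divided
difference $(\omega(z_1)-\omega(z_2))/(z_1-z_2)$ is analytic on $\cD^2$. By
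\eqref{key} and (ii), its modulus is at least $(1-\sqrt y)^2/2$. So \eqref{key}
expresses $1-a$ as a quotient of analytic functions without zeros. For (iv), the
measures $F^{y_n,H_n}$ are tight by (i). By \eqref{signs}, the Stieltjes
transform of any limit point solves \eqref{eqs}, and hence equals $s$. Thus
$\omega_n\to\omega$ and $a_n\to a$.
\end{proof}

We can now verify \eqref{logform}. By (iii), $\log(1-a)$ is analytic on $\cD^2$.
Identity \eqref{key} gives $\omega'=\omega^2/\{z^2(1-a(z,z))\}$, and then
\begin{align*}
 -\frac12\frac d{dz}\log(1-a(z,z))
 &=\frac{y\int t\,\omega^3(t-\omega)^{-3}dH(t)}{z^2(1-a(z,z))^2},\\
 -\frac{\partial^2}{\partial z_1\partial z_2}\log(1-a(z_1,z_2))
 &=\frac{\omega'(z_1)\omega'(z_2)}{(\omega(z_1)-\omega(z_2))^2}
 -\frac1{(z_1-z_2)^2}.
\end{align*}
The last term contributes nothing to \eqref{cov}, as one sees by integrating over
the inner contour first. Integration by parts yields \eqref{logform}, which by
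Cauchy's theorem does not depend on the contours.

\section{Proof of Theorem \ref{thm2}}\label{sec:clt}

We first bound the inverses of the matrices \eqref{path}. We then follow two
traces along the path, and finally expand the determinant. Standard auxiliary
facts are collected in Section~\ref{sec:aux}.

Near $\cI$, every test function is a complex linear combination of two analytic
functions that are real on the real axis. By linearity and the Cram\'er--Wold
device, it suffices to treat one function $f$ with $f(\bar z)=\overline{f(z)}$.
Put
\[
 K=\{z:r\le\dist(z,\cI)\le3r\},\qquad \cC=\{z:\dist(z,\cI)=2r\}.
\]
Here $r>0$ is so small that $0\notin K$ and $f$ is analytic within distance $4r$
of $\cI$. Fix a compact interval $J\subset(0,\infty)$, with $[c_-,c_+]$ in its
interior, such that for large $n$
\begin{equation}\label{J}
 \dist(\tau/\sigma,\cI)\le r/2\quad\text{whenever }\sigma\in J
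 \text{ and }\lambda_{\min}(T)\le\tau\le\lambda_{\max}(T).
\end{equation}
By Lemma~\ref{det}(i), the support of $F^{y_n,H_n}$ lies within $r/2$ of $\cI$
for large $n$, so $b_n$ is analytic near $K$.

From now on $n$ is large, $z\in K$, and \emph{$b$ stands for $b_n(z)$}. The
letter $a$ still denotes the limiting kernel. Constants $C$, and those in
$O(\cdot)$, are non-random and do not depend on $n$, $k$ or $z$. We write
$O_1(\ep)$ for a matrix of trace norm $O(\ep)$, and $\E_k$ for the expectation
given $\bx_1,\dots,\bx_k$. Finally,
\[
 S_k=\frac1n\sum_{i\le k}\bx_i\bx_i^*,\qquad
 [B]_k=\frac1n(\bx_k^*B\bx_k-\tr B).
\]

\subsection{The resolvents along the path}

Let $\Omega_k$ be the event that both matrices $S_k+(1-k/n)(1\pm\sqrt{y_n})I$
have their spectrum in $J$, and let $\Omega=\bigcap_{k=0}^n\Omega_k$.

\begin{lem}\label{bound}
We have $\rP(\Omega)\to1$, and $\|A_k(z)^{-1}\|\le C$ on $\Omega_k$.
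\end{lem}

\begin{proof}
Write $\theta=k/n$ and fix $\ep>0$. With probability tending to one, the spectrum
of every $S_k$ is within $\ep$ of
$[(\sqrt\theta-\sqrt y)_+^2,(\sqrt\theta+\sqrt y)^2]$. This follows from
Lemma~\ref{edge} on a finite grid of values of $\theta$, because $S_k$ increases
with $k$. The first claim now follows from the identity
\[
 (\sqrt\theta\pm\sqrt y)^2+(1-\theta)(1\pm\sqrt y)
 =c_\pm\mp\sqrt y\,(1-\sqrt\theta)^2,
\]
together with $(1-\theta)(1-\sqrt y)\ge c_-$ for $\theta\le y$.

For a unit vector $v$, write $v^*A_kv=\sigma-\tau/z+i(1-\theta)\Im b$, where
$\tau=v^*Tv$ and $\sigma=v^*S_kv+(1-\theta)\Re b$. On $\Omega_k$ we have
$\sigma\in J$, by Lemma~\ref{det}(ii). By \eqref{signs}, $\Im b$ and
$\Im(-\tau/z)$ cannot have opposite signs. So \eqref{J} gives
\[
 \|A_kv\|\ge|v^*A_kv|\ge|\sigma-\tau/z|
 =\frac{\sigma}{|z|}\,|z-\tau/\sigma|\ge1/C.\qedhere
\]
\end{proof}

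For $1\le k\le n$, let $R_k=(A_{k-1}-\frac bnI)^{-1}$ on $\Omega_{k-1}$, and let
$R_k=0$ otherwise. Then $R_k$ depends only on $\bx_1,\dots,\bx_{k-1}$, is
analytic in $z$, and always satisfies $\|R_k\|\le C$. On $\Omega$,
\begin{equation}\label{swap}
 A_{k-1}=R_k^{-1}+\frac bnI,\qquad A_k=R_k^{-1}+\frac1n\bx_k\bx_k^*.
\end{equation}
Define
\[
 \xi_k=b[R_k]_k,\qquad \delta_k=\frac bn\tr R_k-(1-b),\qquad u_k=\xi_k+\delta_k,
\]
so that $b(1+n^{-1}\bx_k^*R_k\bx_k)=1+u_k$. The first equation in \eqref{fix},
for $(y_n,H_n)$, says that
\begin{equation}\label{start}
 \frac bn\tr A_0^{-1}=1-b.
\end{equation}

We now compute one step of the path on $\Omega$, where
$\|\bx_k\|^2/n\le\|S\|\le C$. The matrix $P_k=R_k-A_k^{-1}$ has bounded norm and
rank at most one. The Sherman--Morrison formula gives
\[
 (1+u_k)P_k=Q_k,\qquad\text{where }Q_k=\frac bnR_k\bx_k\bx_k^*R_k.
\]
Also $R_{k+1}-A_k^{-1}=\frac bnA_k^{-1}R_{k+1}=O_1(1)$ for $0\le k<n$. For
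$k\ge1$, both factors in this product are therefore $R_k+O_1(1)$, and we obtain
\begin{equation}\label{step}
 D_k:=R_{k+1}-R_k=\frac bnR_k^2-P_k+O_1(1/n),\qquad 1\le k<n.
\end{equation}

\subsection{Two traces}

The normalized trace of $R_k$ stays almost constant along the path.

\begin{lem}\label{one}
$\E[\one_\Omega\max_k|\delta_k|]\le C/n$.
\end{lem}

\begin{proof}
Write $\tr Q_k=\mu_k+\zeta_k$, where $\mu_k=\frac bn\tr R_k^2$ and
$\zeta_k=b[R_k^2]_k$. Insert $P_k=(1-u_k)Q_k+u_k^2P_k$ in \eqref{step} and take
the trace. Since $\mu_k$ and $\delta_k$ are bounded, on $\Omega$ we get
\[
 n(\delta_{k+1}-\delta_k)=b\tr D_k
 =b(\mu_k\xi_k-\zeta_k)+O\big(|\delta_k|+|\xi_k|^2+|\zeta_k|^2+1/n\big).
\]
Moreover $\delta_1=O(1/n)$ by \eqref{start}. Summation gives
$n|\delta_k|\le CZ+C\sum_{j<k}|\delta_j|$ on $\Omega$, where
\[
 Z=1+\max_k\Big|\sum_{j\le k}(\mu_j\xi_j-\zeta_j)\Big|
 +\sum_{j\le n}\big(|\xi_j|^2+|\zeta_j|^2\big).
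\]
The discrete Gronwall inequality yields $n\max_k|\delta_k|\le CZ$ on $\Omega$. By
Lemma~\ref{quad}(i), $\xi_j$, $\zeta_j$ and $\mu_j\xi_j-\zeta_j$ are martingale
differences on the whole probability space, with second moments $O(1/n)$. Doob's
inequality gives $\E Z\le C$.
\end{proof}

The second trace determines both limiting parameters. For $z,\tilde z\in K$, let
a tilde denote evaluation at $\tilde z$, and put
\[
 q_k=q_k(z,\tilde z)=\frac{b\tilde b}n\tr R_k\tilde R_k.
\]
These variables are uniformly bounded. In the real case $R_k$ is symmetric. So in
both cases Lemma~\ref{quad}(i) gives
\begin{equation}\label{bracket}
 \E_{k-1}\xi_k\tilde\xi_k=\kappa q_k/n.
\end{equation}

\begin{lem}\label{two}
For non-real $z,\tilde z\in K$, we have
$n^{-1}\sum_kq_k\to-\log(1-a(z,\tilde z))$ in $L^1$.
\end{lem}

\begin{proof}
Write $U\approx V$ if $\E[\one_\Omega|U-V|]\le Cn^{-1/2}$. By
Lemma~\ref{quad}(i), $[B]_k\approx0$ when $B$ is a product of at most three
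factors $R_k$ or $\tilde R_k$. With Lemma~\ref{one}, this also gives
$u_k\approx0$. Since $P_k=Q_k-u_kP_k$, formula \eqref{step} becomes
\begin{equation}\label{step2}
 D_k=\frac bnR_k^2-Q_k+O_1(|u_k|+1/n).
\end{equation}
Hence $\tr D_k\tilde R_k\approx-b[R_k\tilde R_kR_k]_k\approx0$, and likewise
$\tr R_k\tilde D_k\approx0$. On $\Omega$, the matrices $D_k$ and $Q_k$ are
$O_1(1)$, and $\|D_k+Q_k\|\le C(|u_k|+1/n)$. Therefore
\[
 \tr D_k\tilde D_k\approx\tr Q_k\tilde Q_k
 =b\tilde b\,\frac{\bx_k^*R_k\tilde R_k\bx_k}n\,
 \frac{\bx_k^*\tilde R_kR_k\bx_k}n
 \approx b\tilde b\Big(\frac1n\tr R_k\tilde R_k\Big)^2.
\]
Adding the three terms and multiplying by $b\tilde b$, we find
\[
 n(q_{k+1}-q_k)\approx q_k^2.
\]

To solve this recursion, let $a=a(z,\tilde z)$ and $\Delta_k=(1-ka/n)q_k-a$. Then
\[
 n(\Delta_{k+1}-\Delta_k)=(1-ka/n)\,n(q_{k+1}-q_k)-aq_{k+1}\approx q_k\Delta_k.
\]
Since $R_1=A_0^{-1}+O_1(1)$, we have $q_1=a_n(z,\tilde z)+O(1/n)$, so
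$\Delta_1\to0$ by Lemma~\ref{det}(iv). Gronwall's inequality gives
$\max_k\E[\one_\Omega|\Delta_k|]\le C(|\Delta_1|+n^{-1/2})\to0$. By
Lemma~\ref{det}(iii), $\Re(1-\theta a)>0$ for $0\le\theta\le1$. As the $q_k$ are
bounded and $\rP(\Omega)\to1$, it follows that, in $L^1$,
\[
 \frac1n\sum_kq_k=\frac1n\sum_k\frac{a+\Delta_k}{1-ka/n}
 \longrightarrow\int_0^1\frac{a\,d\theta}{1-\theta a}=-\log(1-a).\qedhere
\]
\end{proof}

\subsection{Expansion of the determinant}\label{sec:end}

Let $\psi(x)=x^3/(1+x)$, which is increasing and convex on $[0,\infty)$, and let
$\xi_k^\star=\sup_{\cC}|\xi_k|$. Discs of radius $r$ centred on $\cC$ lie in $K$.
So the mean value property and Jensen's inequality bound $\psi(\xi_k^\star)$ and
$\sup_\cC|\delta_k|$ by $(\pi r^2)^{-1}$ times the area integrals over $K$ of
$\psi(|\xi_k|)$ and $|\delta_k|$. Lemmas~\ref{quad}(ii) and~\ref{one} then give
\begin{equation}\label{sup}
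 \sum_k\E\psi(\xi_k^\star)\to0,\qquad
 \E\Big[\one_\Omega\max_k\sup_\cC|\delta_k|\Big]\le C/n.
\end{equation}
Let $\Omega'$ be the part of $\Omega$ on which $\xi_k^\star\le1/4$ and
$\sup_\cC|\delta_k|\le n^{-3/4}$ for all $k$. By \eqref{sup},
$\rP(\Omega')\to1$. On $\Omega'$, the power series of the logarithm defines an
analytic function near $\cC$ by
\[
 L(z)=\sum_{k=1}^n\Big\{\log(1+u_k)+1-b-\tr\log\Big(I+\frac bnR_k\Big)\Big\}.
\]

\emph{Step 1: $L$ represents the statistic.} By \eqref{swap},
\[
 \frac{\det A_k}{\det A_{k-1}}=\frac{1+u_k}{b\det(I+\frac bnR_k)},
 \qquad\text{so}\qquad e^{L}=b^ne^{n(1-b)}\frac{\det A_n}{\det A_0}.
\]
Let $\lambda_j$ be the eigenvalues of $S^{-1}T$, and let $s_n$ be the Stieltjes
transform of $F_n$. The logarithmic derivative of
$\det A_n=\det S\prod_j(1-\lambda_j/z)$ is $-ps_n-p/z$. By \eqref{start} and
$T/z=bI-A_0$, that of $\det A_0$ is
\[
 \tr A_0^{-1}\Big(b'I+\frac T{z^2}\Big)
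 =nb'\,\frac{1-b}b+\frac{n(1-b)-p}z
 =nb'\,\frac{1-b}b-ps_n^0-\frac pz.
\]
The first term on the right is the logarithmic derivative of $b^ne^{n(1-b)}$.
Hence $L'=-p(s_n-s_n^0)$. On $\Omega$, every $\lambda_j$ lies inside $\cC$ by
\eqref{J}. Cauchy's formula gives, on $\Omega'$,
\begin{equation}\label{rep}
 X_n(f)=\frac1{2\pi i}\oint_\cC fL'\,dz=-\frac1{2\pi i}\oint_\cC f'L\,dz.
\end{equation}

\emph{Step 2: Taylor expansion.} On $\Omega'$ and for $z\in\cC$, using
$|\xi\delta|\le|\xi|^3+|\delta|^{3/2}$, we have
\begin{align*}
 \log(1+u_k)&=\xi_k+\delta_k-\tfrac12\xi_k^2
 +O\big(|\xi_k|^3+|\delta_k|^{3/2}\big),\\
 \tr\log\Big(I+\frac bnR_k\Big)&=1-b+\delta_k-\frac{q_k(z,z)}{2n}+O(n^{-2}).
\end{align*}
The terms linear in $\delta_k$ cancel. This is why the size of $\delta_k$ is all
we need to know about it. We are left with
\begin{equation}\label{expand}
 L=\sum_k\xi_k+M+O\Big(\sum_k\psi(\xi_k^\star)+n^{-1/8}\Big),\qquad
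 M=\frac12\sum_k\Big(\frac{q_k(z,z)}n-\xi_k^2\Big).
\end{equation}
By Lemma~\ref{quad}(ii), replacing each $\xi_k^2$ by $\E_{k-1}\xi_k^2$ changes
$M$ by $o(1)$ in $L^1$. So \eqref{bracket} and Lemma~\ref{two} show that
$M\to\frac{\kappa-1}2\log(1-a(z,z))$ in $L^1$ for non-real $z\in\cC$. Since
$\E|M|\le C$, we may integrate this limit over $\cC$ by dominated convergence.
With $\E X_f$ as in \eqref{logform}, relations \eqref{sup}--\eqref{expand} give
\[
 X_n(f)=\sum_kY_k+\E X_f+o_P(1),\qquad
 Y_k=-\frac1{2\pi i}\oint_\cC f'(z)\xi_k(z)\,dz.
\]

\emph{Step 3: the martingale.} The $Y_k$ are martingale differences. They are
real because $\xi_k(\bar z)=\overline{\xi_k(z)}$. Since $|Y_k|\le C\xi_k^\star$,
we have $Y_k^2\one_{\{|Y_k|>\ep\}}\le C_\ep\psi(\xi_k^\star)$, so \eqref{sup}
gives the Lindeberg condition. By \eqref{bracket}, Lemma~\ref{two} and dominated
convergence,
\[
 \sum_k\E_{k-1}Y_k^2\longrightarrow\frac\kappa{4\pi^2}\oint_\cC\!\oint_\cC
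 f'(z)f'(\tilde z)\log(1-a(z,\tilde z))\,dz\,d\tilde z\quad\text{in }L^1.
\]
This is the variance in \eqref{logform}. Lemma~\ref{mclt} completes the proof of
Theorem~\ref{thm2}. \qed

\subsection{Proof of Proposition \ref{prop}}

The value of the fourth moments was used only in \eqref{bracket}. By
Lemma~\ref{quad}(i), the sum $\sum_k\E_{k-1}\xi_k\tilde\xi_k$ now contains the
additional bounded term
\begin{equation}\label{extra}
 \frac{b\tilde b}{n^2}\sum_{k,j}\beta_{kj}(R_k)_{jj}(\tilde R_k)_{jj}.
\end{equation}
Let $e_j$ be the $j$th coordinate vector. By \eqref{step2}, on $\Omega$ the entry
$(D_k)_{jj}$ equals $-b[R_ke_je_j^*R_k]_k$, up to errors whose moduli sum over
$j$ to $O(|u_k|+1/n)$. The main terms are martingale differences in $k$. Their
second moments are $O(n^{-2})$, because $R_ke_je_j^*R_k$ has rank at most one.
Summing along the path and using $d_j=b(A_0^{-1})_{jj}$, we get
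\[
 \E\Big[\one_\Omega\sum_j|b(R_k)_{jj}-d_j|\Big]\le C\sqrt n.
\]
So \eqref{extra} tends to $g(z,\tilde z)$ in $L^1$ at non-real arguments. In
Section~\ref{sec:end}, this adds $-g(z,z)/2$ to the limit of $M$ and
$g(z,\tilde z)$ to the limit of $\sum_k\E_{k-1}\xi_k\tilde\xi_k$, which gives the
stated terms. For diagonal $T$ we have $n^{-1}\sum_jd_j\tilde d_j=a_n$, and the
last assertion follows from Lemma~\ref{det}(iv). \qed

\subsection{Some standard lemmas}\label{sec:aux}

\begin{lem}\label{quad}
Let Assumptions 1$^{**}$ and 3 hold. Let $B_k$ and $\tilde B_k$ be $p\times p$
matrices that depend only on $\bx_1,\dots,\bx_{k-1}$ and have norm at most a
constant $C_0$.
\begin{enumerate}
\item[(i)] We have $\E_{k-1}[B_k]_k=0$ and
\[
 n^2\,\E_{k-1}[B_k]_k[\tilde B_k]_k
 =\tr B_k\tilde B_k+(\kappa-1)\tr B_k\tilde B_k^{\mathsf T}
 +\sum_j\beta_{kj}(B_k)_{jj}(\tilde B_k)_{jj}.
\]
In particular, $\E_{k-1}|[B_k]_k|^2\le Cn^{-2}\tr B_kB_k^*\le C/n$.
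\item[(ii)] With $\psi(x)=x^3/(1+x)$, and uniformly over all such sequences
$(B_k)$,
\[
 \sum_k\E\psi(|[B_k]_k|)\to0,\qquad
 \E\Big|\sum_k\big([B_k]_k^2-\E_{k-1}[B_k]_k^2\big)\Big|\to0.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows by expanding the product, since a term vanishes if some index
occurs in it only once.

For (ii), fix $\eta\in(0,1)$. Write $|x_{kj}|^2-1=w_{kj}+w_{kj}'$, where $w_{kj}$
is $|x_{kj}|^2\one_{\{|x_{kj}|<\eta\sqrt n\}}$ minus its mean. Then
$[B_k]_k=U_k+V_k$ with
\[
 U_k=\frac1n\sum_{i\ne j}(B_k)_{ij}\bar x_{ki}x_{kj}
 +\frac1n\sum_j(B_k)_{jj}w_{kj},\qquad
 V_k=\frac1n\sum_j(B_k)_{jj}w_{kj}'.
\]
Condition \eqref{lind} with $\nu=4$ gives $\sum_k\E|V_k|^2\to0$.

Burkholder's inequality implies $\|\sum\gamma_j\|_4^2\le C\sum\|\gamma_j\|_4^2$
for martingale differences $\gamma_j$. Condition on $B_k$ and apply this twice to
the sum over $i<j$, first in $j$ and then in $i$. Treat the sum over $i>j$
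symmetrically. The first term of $U_k$ thus has fourth moment $O(n^{-2})$. Since
$|w_{kj}|\le\eta^2n$ and $\E w_{kj}^2\le C$, the second term has fourth moment
$O(n^{-2}+\eta^4/n)$. As $\E|U_k|^2\le C/n$, Cauchy--Schwarz gives
$\sum_k\E|U_k|^3\le C(n^{-1/2}+\eta^2)$. Now use
$\psi(|U+V|)\le8(|U|^3+|V|^2)$, and let $n\to\infty$ and then $\eta\to0$. This
proves that $\ep_n:=\sum_k\E\psi(|[B_k]_k|)\to0$.

For the second limit, split $[B_k]_k^2$ according to whether $|[B_k]_k|\le1$, and
centre each part conditionally. We have $x^4\le2\psi(x)$ for $x\le1$, and
$x^2\le2\psi(x)$ for $x>1$. So the first of the two resulting martingales has
$L^2$ norm at most $\sqrt{2\ep_n}$, and the second has $L^1$ norm at most
$4\ep_n$.
\end{proof}

\begin{lem}\label{edge}
Let Assumptions 1$^{**}$ and 3 hold, and fix $\theta\in(0,1]$ and $\ep>0$. With
probability tending to one, the spectrum of $S_{\lfloor\theta n\rfloor}$ lies
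within $\ep$ of $[(\sqrt\theta-\sqrt y)_+^2,(\sqrt\theta+\sqrt y)^2]$.
\end{lem}

\begin{proof}
We use the bounds of \citet{YBK88} and \citet{BY93}, in their form for entries
that need not be identically distributed
\citep[Theorem 5.9 and (9.7.8)--(9.7.9)]{BS10}. Let $X$ be $p\times N$, with
$p/N\to c\in(0,\infty)$. Let its entries be independent, with mean $0$, variance
$1$, uniformly bounded fourth moments and modulus at most $\eta_N\sqrt N$, where
$\eta_N\to0$. Then, with probability tending to one, the spectrum of $XX^*/N$
lies within $\ep$ of $[(1-\sqrt c)_+^2,(1+\sqrt c)^2]$.

By \eqref{lind} with $\nu=4$, we can choose $\eta_n\to0$ so slowly that
$\eta_n\ge n^{-1/8}$ and $\sum_{k,j}\rP(|x_{kj}|\ge\eta_n\sqrt n)\to0$. With
probability tending to one, truncation at $\eta_n\sqrt n$ then changes no entry.
The truncated entries have means $O(\eta_n^{-3}n^{-3/2})$ and variances
$1+O(\eta_n^{-2}n^{-1})$. Standardizing them changes the data matrix by
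$O_P(\eta_n^{-2})=o_P(\sqrt n)$ in Frobenius norm, and its singular values by no
more than that. Now apply the quoted bounds with $N=\lfloor\theta n\rfloor$ and
$c=y/\theta$.
\end{proof}

\begin{lem}[{\citealp[Corollary 3.1]{HH80}}]\label{mclt}
For each $n$, let $Y_1,\dots,Y_n$ be real square-integrable martingale
differences. Suppose that $\sum_k\E_{k-1}Y_k^2$ tends in probability to a
constant $\sigma^2\ge0$, and that $\sum_k\E[Y_k^2\one_{\{|Y_k|>\ep\}}]\to0$ for
every $\ep>0$. Then $\sum_kY_k$ converges in distribution to $N(0,\sigma^2)$.
\end{lem}

\end{document}
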